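# ON THE RESOLUTION OF TIME OF FLIGHT POSITRON EMISSION TOMOGRAPHY WITH FINITELY MANY DETECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (1992) found the minimax rate for planar PET with time-of-flight data and exactly observed lines, and left open the value of timing when the lines are known only approximately. We settle the version of this question in which the scanner has $N$ detectors. The timing error is normal with known standard deviation $\sigma\le1$. The density is bounded, has $L_2$ smoothness $p\ge1$, and is supported a fixed distance inside the ring. Up to powers of $\log n$, where $n$ is the number of counts, we determine the smallest mean integrated square error attainable by any ring and any estimator. The limit of resolution is $\max(\sqrt\sigma/N,\,N^{-2})$, whereas without timing it is no finer than $1/N$. A ring of unequal detectors attains the bound, and no other fixed coding of the line by $N^2$ labels does better. The usual ring of equal detectors can lose a power of $n$.

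*Key words and phrases:* Density estimation, detector design, minimax, quantization, Radon transform, time of flight.

## 1. Introduction

In positron emission tomography (PET) each emission sends two photons in opposite directions. The two detectors that are hit indicate a line through the emission point. The difference of the arrival times, called the *time of flight*, indicates a position on that line. We ask how far accuracy in the second measurement can make up for coarseness in the first.

### 1.1. PET with exact lines

Identify the plane with $\mathbb C$, and let $D_r$ be the disc of radius $r$ about the origin. In the model of Zhang (1992) one observes $\theta$ and

$$Y=X+\epsilon e^{i\theta}. \tag{1.1}$$

Here $X$ has the unknown density $g$, $\theta$ is uniform on $[0,2\pi)$, $\epsilon\sim N(0,\sigma^2)$, and the three are independent. Write $Y=e^{i\theta}(T+iS)$. Then $(S,\theta)$ is the oriented line of flight, and $2T$ is the measured difference between the distances travelled by the photons to the unit circle. Put $\ell=(s,\theta)$ and $d\mu=ds\,d\theta/2\pi$ for $|s|<1$. The density of $(S,\theta,T)$ relative to $d\mu\,dt$ is $Pg$, where

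$$Pw(\ell,t)=E\,w\big(e^{i\theta}(t-\epsilon+is)\big). \tag{1.2}$$

For fixed $\sigma>0$, Zhang obtained the minimax rate $n^{-2p/(2p+3)}$, which can also be attained without $T$. His Theorem 6 gives faster rates when $\sigma\to0$. His Section 4.4 raises the matter of detector size, and leaves open what timing is worth when the line is inexact.

### 1.2. The problem and the model

A *ring* is a partition of the unit circle into arcs, called detectors. It is *regular* if the arcs are equal. The line $\ell$ meets the circle at the angles

$$\vartheta_1=\theta+\arcsin s,\qquad \vartheta_2=\theta+\pi-\arcsin s .$$

For each emission the ring reports $T$ and the ordered pair of detectors containing $\vartheta_1$ and $\vartheta_2$.

Our lower bounds cover more general devices. A *read-out with $M$ labels* is a family of measurable functions $F_z(\ell)\ge0$, $1\le z\le M$, with sum one. It reports $T$ and a label, which equals $z$ with probability $F_z(S,\theta)$ given $(X,\theta,\epsilon)$. A ring of $N$ detectors is a read-out with $N^2$ labels.

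A read-out is *fixed* if it is the same for all $n$ emissions. It is *moving* if the statistician may choose it anew before each emission, using past data and independent randomization.

**Densities.** Fix $p\ge1$ and $0<\rho<1$. Let $C_{p,B}$ consist of the densities $g\le B$ supported in $D_\rho$ whose weak partial derivatives $g^*$ of order $\lfloor p\rfloor$ satisfy

$$\|g^*(\cdot+y)-g^*\|\le B|y|^{p-\lfloor p\rfloor},\qquad y\in\mathbb R^2 .$$

Unmarked norms of functions are $L_2$ norms. This is Zhang's smoothness condition, with a bound on $g$ and a gap between patient and ring added. We fix a smooth density $g_0$, supported in $D_\rho$ and equal to a constant $b>0$ on $D_{\rho/2}$. We assume that $B$ is large enough that $g_0\in C_{p,B/2}$.

**Problem.** Choose the ring to minimize

$$R=\inf_{\hat g}\sup_{g\in C_{p,B}}E\|\hat g-g\|^2 .$$

Throughout, $n\ge3$, $N\ge4$ and $0\le\sigma\le1$. Positive constants $c,C$ depend only on $p,B,\rho$.

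Section 2 constructs a ring and an estimator. Section 3 states the upper and lower bounds. Section 4 relates them to earlier work and to the regular ring. The proofs are in Section 5.

## 2. Ring and Estimator

The construction is motivated by a count. Each of the $N^2$ detector pairs supplies about $1/\sigma$ distinguishable time bins, and an image of resolution $h\le\sigma$ has about $h^{-2}$ pixels. So one may hope for $h\approx\sqrt\sigma/N$. To make these measurements nonredundant, we use detectors of width about $h$ in irregular positions.

### 2.1. The ring

Let $h$ be a small power of $1/2$, and put $L=\lceil2\pi/(c_0h)\rceil$, with $c_0$ from Lemma 5.1. Divide the circle into *elementary arcs* $I_1,\dots,I_L$ of length $\delta=2\pi/L$.

If $N\ge L$, put $q=1$ and $A_1=A_2=\{1,\dots,L\}$. Otherwise put $q=N/(8L)$, and form $A_1$ and $A_2$ by including each index in each set independently with probability $q$.

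Cut the circle at the endpoints of the arcs $I_j$, $j\in A_1\cup A_2$. Lemma 5.2 provides a realization with at most $N$ detectors that works for every $g$. We use that realization.

### 2.2. The estimator

A *cell* is a set

$$\{\vartheta_1\in I_j,\ \vartheta_2\in I_k,\ l\delta\le t<(l+1)\delta\},\qquad l\in\mathbb Z,\ |l|\le L^2 .$$

It is *retained* if $j\in A_1$ and $k\in A_2$. Let $\Pi$ be the orthogonal projection of $L_2(d\mu\,dt)$ onto the span of the indicators of all cells. Let $Qw$ equal $\Pi Pw$ on the retained cells and zero elsewhere.

The counts in the retained cells are observed. Their histogram $\hat f$, normalized by $n$ and by the cell measures, has mean $Qg$.

Fix a tensor product Daubechies scaling function $\Phi$ with more than $p+1$ continuous derivatives. Let $V$ be the span of those $\Phi(x/h-j)$, $j\in\mathbb Z^2$, whose supports meet $D_\rho$. Our estimator is

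$$\hat g=\arg\min_{v\in V}\|\hat f-Qv\|^2 . \tag{2.1}$$

If $h$ exceeds the constant $h_0$ of Lemma 5.1, we use any ring and set $\hat g=0$.

## 3. Asymptotic Properties

Define

$$h_n=\max\Big\{n^{-\frac1{2p+2}},\ \Big(\frac\sigma n\Big)^{\frac1{2p+3}},\ (nN^2)^{-\frac1{2p+4}},\ \Big(\frac\sigma{nN^2}\Big)^{\frac1{2p+5}}\Big\},$$

$$d(M)=\max\Big\{\sqrt{\sigma/M},\ 1/M\Big\}.$$

Let $h_n^0$ be the larger of the first two terms of $h_n$.

### 3.1. Fixed read-outs

**Theorem 1.** *There is a fixed ring with at most $N$ detectors for which the estimator (2.1), with a suitable $h$, satisfies*

$$\sup_{g\in C_{p,B}}E\|\hat g-g\|^2\le C\big[h_n+d(N^2/\log n)\big]^{2p}.$$

**Theorem 2.** *For every fixed read-out with at most $N^2$ labels,*

$$R\ge c\big[h_n+d(N^2\log n)\big]^{2p}.$$

The two bounds always agree up to a power of $\log n$. They agree up to a constant when $h_n\ge d(N^2/\log n)$.

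### 3.2. Moving read-outs

Moving the detectors removes the term $d$, but none of the four terms of $h_n$.

**Theorem 3.** *Every moving read-out with at most $N^2$ labels per emission has $R\ge ch_n^{2p}$. Some moving ring with at most $N$ detectors has $R\le Ch_n^{2p}$.*

## 4. How Much Does Time of Flight Help a Finite Ring?

### 4.1. Zhang; Johnstone and Silverman

For $\sigma=n^{-\beta}$, the quantity $(h_n^0)^{2p}$ is the upper bound in Zhang's Theorem 6. The other two terms of $h_n$, and the term $d$, measure the cost of not knowing the line.

Johnstone and Silverman (1990, 1991) developed minimax theory for PET without timing, including the effect of binning by a regular ring. They used different smoothness classes. For our class, the following bound shows what cannot be done without timing.

**Theorem 4.** *If $T$ is not reported, every fixed read-out with at most $N^2$ labels has*

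$$R\ge c\big[n^{-1/(2p+3)}+1/N\big]^{2p}.$$

### 4.2. Work on imaging and on quantization

Vandenberghe et al. (2006) observed that timing permits coarser angular sampling. Toussaint, Lecomte and Dussault (2021) found by simulation that very accurate timing can improve spatial resolution beyond the limit set by detector size. Tai et al. (2008) studied scanners that combine fine and coarse detectors. We know of no earlier minimax bound, or optimal choice of ring, for a finite number of detectors with timing. In Theorem 1 the gain is already present when the timing error is much larger than the mean detector width.

Barnes, Han and Özgür (2020) bound the trace of the Fisher information of a quantized sample in terms of the number of labels. Acharya et al. (2021) give rates for density estimation under such constraints. Lemma 5.4 follows the trace idea. Here, however, $T$ is reported without quantization. The additional ingredient is Lemma 5.3, which controls the information in one label together with all values of $T$.

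### 4.3. The regular ring

**Theorem 5.** *Let $K=\lceil\log n/\log(e+N\sigma)\rceil$. For the fixed regular ring of $N$ detectors,*

$$c\Big[h_n+(nN^3)^{-\frac1{2p+5}}+\frac{\min(\sigma,1/N)}K\Big]^{2p}\le R\le C\Big[h_n^0+\frac1N\Big]^{2p}.$$

Thus, as long as $\sigma\ge1/N$, the worst-case resolution limit of the regular ring stays at $1/N$, up to a logarithm.

**Corollary.** *Let $\sigma=n^{-\beta}$ and $N=\lceil n^\nu\rceil$, with $\beta\ge0$ and $\nu>0$. The best fixed ring has $R=n^{-2p\gamma+o(1)}$, where*

$$\gamma=\min\Big\{\frac1{2p+2},\ \frac{1+\beta}{2p+3},\ \frac{1+2\nu}{2p+4},\ \frac{1+\beta+2\nu}{2p+5},\ \nu+\frac\beta2,\ 2\nu\Big\}.$$

*If $\nu<\gamma<2\nu$, the risk of the regular ring is larger by a positive power of $n$.*

For example, take $p=2$ and $\beta=\nu=1/12$. The best ring has risk $n^{-1/2+o(1)}$, and the regular ring has risk $n^{-1/3+o(1)}$. Without timing, every fixed ring has risk at least $cn^{-1/3}$.

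### 4.4. Remarks

1. The estimator uses only coincidences between the selected elementary arcs. Theorem 1 therefore also holds for a sparse scanner in which the rest of the circle is empty, provided $n$ counts all emissions.
2. The logarithmic gap in the term $d$ remains open, as does an explicit choice of ring. We have not determined the exact rate of the regular ring for all $\sigma\ll1/N$.
3. Zhang's discussion represents detector size by a normal error across the line, following Snyder, Thomas and Ter-Pogossian (1981). We model the detectors themselves, and make no claim about that approximation.

## 5. Proofs of the Results

We write $\tilde w$ for the Fourier transform of $w$, and $\|w\|_{H^p}$ for its Sobolev norm.

### 5.1. Convergence rate of the estimator

Put $\kappa=h/(\sigma+h)$ and $\rho'=(1+\rho)/2$. For small $h$, the functions in $V$ are supported in $D_{\rho'}$, and $\dim V\le Ch^{-2}$.

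Let $E_h$ be the orthogonal projection onto the closed span of all the $\Phi(x/h-j)$. We use the standard Bernstein and Jackson inequalities (Meyer (1992), Chapter 2):

$$\|\nabla v\|\le Ch^{-1}\|v\|\quad(v\in V),\qquad \|w-E_hw\|\le Ch^k\|w\|_{H^k}\quad(0\le k\le\lfloor p\rfloor+1). \tag{5.1}$$

For $g\in C_{p,B}$, put $g_h=E_hg$, which lies in $V$.

**Lemma 5.1.** *There are constants $h_0,c_0,c_1>0$ such that, for $h\le h_0$ and any $L\ge2\pi/(c_0h)$,*

$$\|g-g_h\|^2\le Ch^{2p},\qquad\|P(g-g_h)\|^2\le C\kappa h^{2p}, \tag{5.2}$$

$$\|\Pi Pv\|^2\ge c_1\kappa\|v\|^2\qquad(v\in V). \tag{5.3}$$

**Proof.** The mean of $\exp(-x^2\sin^2\theta)$ over $\theta$ is of exact order $1/(1+x)$ for $x\ge0$ (compare Lemma 5.1 and Corollary 5.1 of Zhang (1992)). Plancherel's identity for each $\theta$ therefore gives

$$\|Pw\|^2\asymp\int\frac{|\tilde w(\xi)|^2}{1+\sigma|\xi|}\,d\xi. \tag{5.4}$$

Treating $x\le1/h$ and $x\ge1/h$ separately, and using $\sigma\le1$, we have

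$$\frac1{1+\sigma x}\le\kappa\Big(1+\frac1{h^2(1+x^2)}\Big),\qquad\frac{x^2}{1+\sigma x}\le\kappa(h^{-2}+x^2). \tag{5.5}$$

Square the smoothness condition and average it over $|y|\le1/\lambda$. This gives $\int_{|\xi|>\lambda}|\tilde g|^2\le C\lambda^{-2p}$ for all $\lambda>0$. Split $g$ at frequency $1/h$, and apply (5.1) with $k=\lfloor p\rfloor+1$ to the low part and $k=0$ to the high part. We obtain $\|g-g_h\|\le Ch^p$.

Since $\langle g-g_h,w\rangle=\langle g-g_h,w-E_hw\rangle$, we also have $\|g-g_h\|_{H^{-1}}\le Ch^{p+1}$. Now (5.4) and the first inequality of (5.5) give (5.2).

Let $v\in V$. By (5.1), (5.4) and Jensen's inequality, $\|Pv\|^2\ge c\kappa\|v\|^2$. Also

$$|\partial_sPv|^2+|\partial_tPv|^2=|P\partial_1v|^2+|P\partial_2v|^2,\qquad\partial_\theta Pv=P\big(\partial_2(x_1v)-\partial_1(x_2v)\big).$$

Hence (5.1), (5.4) and the second inequality of (5.5) give $\|\nabla Pv\|^2\le C\kappa h^{-2}\|v\|^2$.

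The function $Pv$ vanishes for $|s|>\rho'$. In the coordinates $(\vartheta_1,\vartheta_2,t)$ the cells are cubes of side $\delta\le c_0h$. On cells meeting $\{|s|\le\rho'\}$, the change of coordinates and its inverse have bounded derivatives. By Poincaré's inequality, the cells contribute at most $Cc_0^2\kappa\|v\|^2$ to $\|Pv-\Pi Pv\|^2$.

Outside the cells $|t|>1/h$, and the norm of $Pv$ there is at most $\Pr(|\epsilon|>1/h-1)\|v\|\le Ch^2\|v\|$. Since $\kappa\ge h/2$, (5.3) follows when $c_0$ and $h_0$ are small. ∎

We shall use the matrix Chernoff inequality (Tropp (2012), Theorem 1.1). Suppose independent positive semidefinite matrices of order $n_0$ have norms at most $\Lambda$, and their sum has mean $I$. Then the sum has all its eigenvalues in $[\frac12,\frac32]$, except with probability at most $2n_0e^{-1/(12\Lambda)}$.

Suppose instead that the sum $G'$ has an arbitrary mean $G$, and let $\kappa'>0$. Add small deterministic summands with total $\kappa'I$, and conjugate by $(G+\kappa'I)^{-1/2}$. This shows that

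$$\tfrac12G-\tfrac12\kappa'I\preceq G'\preceq\tfrac32G+\tfrac12\kappa'I, \tag{5.6}$$

except with probability at most $2n_0e^{-\kappa'/(12\Lambda)}$.

The use of this inequality for least squares follows Cohen, Davenport and Leviatan (2013). We apply it twice, because we sample detectors and not lines.

**Lemma 5.2.** *Let $h_n+C_1d(N^2/\log n)\le h\le h_0$, where $C_1$ is a large constant. Then some realization of the ring in Section 2.1 has at most $N$ detectors and satisfies*

$$\|Qv\|^2\ge cq^2\kappa\|v\|^2\quad(v\in V), \tag{5.7}$$

$$\|Qw\|^2\le Cq^2\big(\|Pw\|^2+\kappa\|w\|^2\big)\quad(w\in L_2(D_{\rho'})). \tag{5.8}$$

**Proof.** If $N\ge L$, this follows from (5.3). Suppose $N<L$. Define positive semidefinite operators on $L_2(D_{\rho'})$ by

$$\langle G_{jk}w,w\rangle=\int_{\vartheta_1\in I_j,\ \vartheta_2\in I_k}|\Pi Pw|^2\,d\mu\,dt,\qquad G=\sum_{j,k}G_{jk}.$$

Their ranges lie in a common space of dimension at most $3L^4$, so (5.6) applies to them.

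By Jensen's inequality,

$$\sum_k\langle G_{jk}w,w\rangle\le\int|w(x)|^2\Pr(\vartheta_1\in I_j\mid X=x)\,dx\le Ch\|w\|^2,$$

because $I_j$ subtends an angle of at most $\delta/(1-\rho')$ at $x$. The same bound holds for the sum over $j$ with $k$ fixed.

Take $\kappa'=c_1\kappa/6$. First apply (5.6) to

$$G'=q^{-1}\sum_{k\in A_2}\sum_jG_{jk}.$$

Its mean is $G$, and its summands, indexed by $k$, have norms at most $Ch/q$. Next condition on $A_2$, and apply (5.6) to

$$G''=q^{-2}\sum_{j\in A_1}\sum_{k\in A_2}G_{jk}=q^{-2}Q^*Q .$$

Its conditional mean is $G'$, and its summands, indexed by $j$, have norms at most $Ch/q^2$. Hence

$$\tfrac14G-\tfrac34\kappa'I\preceq G''\preceq\tfrac94G+\tfrac54\kappa'I,$$

except with probability at most $12L^4\exp\{-cq^2/(\sigma+h)\}$. Together with (5.3), these bounds imply (5.7) and (5.8).

Now $q\asymp Nh$, so $q^2/(\sigma+h)\ge cC_1\log n$. Also $L^4\le Cn$, because $h\ge n^{-1/4}$. For large $C_1$ the exceptional probability is therefore below $1/2$.

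By Markov's inequality, $2(|A_1|+|A_2|)\le N$ with probability at least $1/2$. So some realization has all the required properties. ∎

**Proof of Theorem 1.** Let $h$ be the least integer power of $2$ that is at least $h_n+C_1d(N^2/\log n)$. If $h>h_0$, the bound follows from $\|g\|^2\le B$. Otherwise take the ring of Lemma 5.2.

The function $Q(\hat g-g_h)$ is the projection of $(\hat f-Qg)+Q(g-g_h)$ onto $QV$. For a unit vector $u\in QV$, the inner product $\langle\hat f,u\rangle$ is the sample mean of $u$. Its variance is at most $B/n$, since $Pg\le B$. By (5.2) and (5.8),

$$E\|Q(\hat g-g_h)\|^2\le\frac C{nh^2}+Cq^2\kappa h^{2p}.$$

Using (5.7) and (5.2), we get

$$E\|\hat g-g\|^2\le Ch^{2p}+C\,\frac{\sigma+h}{nq^2h^3}. \tag{5.9}$$

Since $q^{-2}\le C(1+N^{-2}h^{-2})$, the last term is at most

$$C\Big(\frac1{nh^2}+\frac\sigma{nh^3}+\frac1{nN^2h^4}+\frac\sigma{nN^2h^5}\Big).$$

This is at most $Ch^{2p}$, because $h\ge h_n$. ∎

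### 5.2. Lower bounds for every read-out

Put $r=\rho/10$. Suppose $w$ is real, is supported in $D_{5r}$, has integral zero, and has $\|w\|_\infty+\|w\|_{H^p}$ below a small constant. Then $g_0+w\in C_{p,B}$, and $g_0+w\ge b/2$ on $D_{5r}$. We call such a $w$ *admissible*.

Choose a smooth real function $\chi$, supported in $[r^2,4r^2]$, with $\sum_{j\in\mathbb Z}\chi^2(y+jr^2)=1/(\pi r^2)$. For a positive integer $\lambda$, define

$$\psi_{km}(x)=\chi(|x|^2)\,e^{2\pi ik|x|^2/r^2}\,e^{im\arg x},\qquad1\le k\le\lambda,\quad\lambda<m\le2\lambda .$$

These $\lambda^2$ functions are orthonormal, and so are the functions $\sqrt2\,\mathrm{Re}\,\psi_{km}$. Let $\Psi$ be the span of the $\psi_{km}$.

In the coordinates $(|x|^2,\arg x)$, each $w\in\Psi$ is $\chi$ times a trigonometric polynomial of degree at most $2\lambda$ in each variable. Leibniz's rule, Parseval's identity and interpolation give

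$$\|w\|_{H^p}\le C\lambda^p\|w\|\qquad(w\in\Psi). \tag{5.10}$$

Let $P_\tau$ be the operator (1.2) with $\epsilon$ uniform on $[-\tau,\tau]$, so that $P_0$ corresponds to exact timing. For $F=\sum_mF_m(s)e^{im\theta}$ in $L_2(\mu)$, let $F^\lambda$ be the part of the sum with $\lambda<m\le2\lambda$.

**Lemma 5.3.** *For all $\tau\ge0$ and $F\in L_2(\mu)$,*

$$\|P_\tau\psi_{km}\|^2\le\frac C{1+\lambda\tau}, \tag{5.11}$$

$$\sum_{k,m}\int\big|\langle P_\tau\psi_{km}(\cdot,t),F\rangle\big|^2dt\le\frac{C\|F^\lambda\|^2}{1+\lambda\tau}. \tag{5.12}$$

**Proof.** The function $P_\tau\psi_{km}$ depends on $\theta$ only through the factor $e^{im\theta}$. So we may assume that $F=F^\lambda$.

*Step 1: (5.12) for $\tau=0$.* We have $P_0\psi_{km}=e^{im\theta}\psi_{km}(t+is)$. It is therefore enough to show, for each $m$ and each $u\in L_2(ds)$, that

$$\sum_k\int\Big|\int\psi_{km}(t+is)u(s)\,ds\Big|^2dt\le C\|u\|^2. \tag{5.13}$$

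Only $|t|\le2r$ contributes. We split $u$ into three parts according to its support.

Suppose $u$ is supported in $s>r/2$. For fixed $t$, substitute $y=s^2+t^2$. The inner integrals become Fourier coefficients of a function of $y$, which is supported on three periods and bounded by $C|u(s)|/s$. Bessel's inequality gives (5.13). The case $s<-r/2$ is the same.

Suppose $u$ is supported in $|s|\le r/2$. Here we use the argument of Hörmander (1973) for oscillatory integrals. For fixed $k$, the factor $e^{2\pi ik(s^2+t^2)/r^2}$ is a unimodular function of $s$ times one of $t$, so it does not affect the operator norm. Dropping it and expanding the square leads to the kernel

$$J(s,s')=\int\chi(s^2+t^2)\chi(s'^2+t^2)\,e^{im[\arg(t+is)-\arg(t+is')]}\,dt .$$

The derivative in $t$ of the bracket is

$$(s'-s)\,\frac{t^2-ss'}{(s^2+t^2)(s'^2+t^2)} .$$

On the support of the integrand, $t^2-ss'\ge r^2/2$. So the fraction is bounded below and has bounded derivatives. Two integrations by parts give $|J(s,s')|\le C(1+m|s-s'|)^{-2}$. By Schur's test, each term of (5.13) is at most $C\|u\|^2/m$. There are $\lambda<m$ terms, so (5.13) holds.

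*Step 2: low temporal frequencies.* Put $R_\omega w(\ell)=\int P_0w(\ell,t)e^{-i\omega t}dt$. We claim that

$$\|R_\omega w\|^2\le C\|w\|^2/\lambda\qquad(w\in\Psi,\ |\omega|\le\lambda/4). \tag{5.14}$$

Let $\Theta(x)$ be the mean of $|\tilde w|^2$ on the circle of radius $x$. Plancherel's identity in $s$ gives

$$\|R_\omega w\|^2=\frac1{2\pi}\int\Theta\big(\sqrt{\omega^2+y^2}\big)\,dy .$$

On $|y|\ge\lambda/4$, the substitution $x=\sqrt{\omega^2+y^2}$ bounds the integral by $8\lambda^{-1}\int_0^\infty\Theta(x)x\,dx\le C\|w\|^2/\lambda$.

On $|y|<\lambda/4$, only frequencies $|\xi|\le\lambda/2$ occur. The angular frequencies of $w$ exceed $\lambda$, so $w$ is orthogonal to all polynomials of degree at most $\lambda$. On its support, $|\xi\cdot x|\le\lambda/10$. Taylor's formula gives

$$|\tilde w(\xi)|\le\|w\|_1\frac{(\lambda/10)^{\lambda+1}}{(\lambda+1)!}\le C(e/10)^\lambda\|w\|.$$

This proves (5.14).

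*Step 3: general $\tau$.* Put $H(\omega)=\sum_{k,m}|\langle R_\omega\psi_{km},F\rangle|^2$. Step 1 gives $\int H\le C\|F\|^2$. Step 2 and orthonormality give $H(\omega)\le C\|F\|^2/\lambda$ for $|\omega|\le\lambda/4$. The left side of (5.12) equals

$$\frac1{2\pi}\int\Big(\frac{\sin\tau\omega}{\tau\omega}\Big)^2H(\omega)\,d\omega .$$

The squared factor has integral at most $C\lambda/(1+\lambda\tau)$ over $|\omega|\le\lambda/4$. Elsewhere it is at most $C/(1+\lambda\tau)$. This proves (5.12). The same argument with $H(\omega)=\|R_\omega\psi_{km}\|^2$, whose integral is $2\pi$, proves (5.11). ∎

For a given read-out, put $U_z=F_z1_{\{|s|\le3r\}}$ and $m_z=\int U_z\,d\mu$. Omitting the labels with $m_z=0$, define

$$\Gamma=\min\Big\{\lambda^2,\ \sum_z\|U_z^\lambda\|^2/m_z\Big\}.$$

**Lemma 5.4.** *Consider a fixed or moving read-out. Suppose that, for some constant $C'$, every read-out it can use satisfies*

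$$n\Gamma\le C'\lambda^{2p+4}(1+\sigma\lambda). \tag{5.15}$$

*Then $R\ge c\lambda^{-2p}$, where $c$ depends also on $C'$.*

**Proof.** For $\zeta\in\{-1,1\}^{\lambda^2}$, put

$$g_\zeta=g_0+a\sum_{k,m}\zeta_{km}\sqrt2\,\mathrm{Re}\,\psi_{km},\qquad a=c_2\lambda^{-p-1}.$$

The perturbation has supremum at most $Cc_2\lambda^{1-p}\le Cc_2$. By (5.10), it is admissible when $c_2$ is small.

We give the statistician additional information, which can only reduce the risk. If $\sigma>0$, use Khinchine's representation of the normal law: $\epsilon$ is uniform on $[-W,W]$ given $W$, where $W/\sigma$ is the length of a standard normal vector in $\mathbb R^3$. Divide $[-W,W]$ into $\lceil W/r\rceil$ equal intervals. Reveal $W$ and the interval containing $\epsilon$.

After subtracting the midpoint of that interval, the timing error is uniform on $[-\tau,\tau]$. Here $\tau$ is known and $\min(W,r/2)\le\tau\le r$. If $\sigma=0$, take $\tau=0$. The reciprocal of the length of a standard normal vector in $\mathbb R^3$ is integrable, so in both cases

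$$E(1+\lambda\tau)^{-1}\le C(1+\lambda\sigma)^{-1}. \tag{5.16}$$

Given the revealed information, one observation has density $\langle P_\tau g_\zeta(\cdot,t),F_z\rangle$ at $(z,t)$. For $|t|\le3r$ this is at least $bm_z/2$, since $(3r)^2+(4r)^2=(5r)^2$. Also $P_\tau\psi_{km}$ vanishes unless $|t|\le3r$ and $|s|\le2r$.

Bound the Kullback–Leibler divergence by the chi-square distance. Reversing the sign $\zeta_{km}$ then produces a divergence of at most

$$Ca^2\sum_z\frac1{m_z}\int\big|\langle P_\tau\psi_{km}(\cdot,t),U_z\rangle\big|^2dt .$$

By the Cauchy–Schwarz inequality, this is at most $Ca^2\|P_\tau\psi_{km}\|^2$. Using either this bound and (5.11), or (5.12) directly, we find that the sum over $k,m$ is at most $Ca^2\Gamma/(1+\lambda\tau)$.

Now apply (5.16) and the chain rule, conditioning on the past before each emission. For every $\zeta$, the divergence for the whole sample, averaged over the $\lambda^2$ sign changes, is at most $CC'c_2^2$ by (5.15). Choose $c_2$ so that this is at most $1/2$. By Pinsker's inequality, the average total variation distance is then at most $1/2$.

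We finish with Assouad's argument. Under the uniform prior on $\zeta$, any rule for guessing the signs has average error probability at least $1/4$. Each wrong sign of $\langle\hat g-g_0,\sqrt2\,\mathrm{Re}\,\psi_{km}\rangle$ contributes at least $a^2$ to the loss. Hence $R\ge a^2\lambda^2/4$. ∎

For a read-out with at most $N^2$ labels, $\|U_z^\lambda\|^2\le\|U_z\|^2\le m_z$, so $\Gamma\le\min(\lambda^2,N^2)$. Take $\lambda=\lceil1/h_n\rceil$. Then at least one of

$$n\le\lambda^{2p+2},\qquad n\le\sigma\lambda^{2p+3},\qquad nN^2\le\lambda^{2p+4},\qquad nN^2\le\sigma\lambda^{2p+5}$$

holds, and each implies (5.15). Thus, for fixed and moving read-outs,

$$R\ge ch_n^{2p}. \tag{5.17}$$

For a fixed read-out we next construct a single perturbation that is almost invisible. Let $\varphi_\sigma$ be the law of $\epsilon$, and associate with $w$ the functions

$$u_z(t)=\int F_z(\ell)P_0w(\ell,t)\,d\mu .$$

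Adding $w$ to $g_0$ changes the density of one observation by $u_z*\varphi_\sigma$.

**Lemma 5.5.** *Let $0<h\le1$. Suppose some real $w\ne0$, supported in $D_{5r}$ and with integral zero, satisfies*

$$h^p\|w\|_{H^p}+h\|w\|_\infty+nh\sum_z\|u_z*\varphi_\sigma\|_1\le C'\|w\|.$$

*Then $R\ge ch^{2p}$, where $c$ depends also on $C'$.*

**Proof.** Rescale $w$ so that $\|w\|=c_2h^p$ with $c_2$ small. Since $p\ge1$, $w$ is admissible. The laws of the sample under $g_0$ and $g_0+w$ are within total variation distance $1/2$. Le Cam's two-point bound gives $R\ge\|w\|^2/16$. ∎

We shall make the third term in Lemma 5.5 small by matching moments. Cover the supports of the $u_z$ by nonoverlapping intervals of length $2\Delta$, with total length at most $4$. Suppose that

$$\int_It^ju_z(t)\,dt=0\quad\text{for every label }z,\text{ every interval }I\text{ and }0\le j<K. \tag{5.18}$$

Summing the conditions with $j=0$ gives $\int w=0$. Moreover,

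$$\sum_z\|u_z*\varphi_\sigma\|_1\le\frac{(\Delta/\sigma)^K}{\sqrt{K!}}\,\|w\|_1\qquad(\sigma>0), \tag{5.19}$$

$$\sum_z\|u_z*\varphi_\sigma\|_1\le\frac{4\Delta^K}{K!}\sum_z\|u_z^{(K)}\|_\infty . \tag{5.20}$$

For (5.19), expand the translates of the normal density in $L_1$ about the midpoint of each interval. Then use the Hermite bound $\|\varphi_\sigma^{(K)}\|_1\le\sigma^{-K}\sqrt{K!}$ and the inequality $\sum_z\|u_z\|_1\le\|w\|_1$.

For (5.20), note that by (5.18) the $L_2(I)$ norm of $u_z$ is at most that of its Taylor remainder about the midpoint. Then apply the Cauchy–Schwarz inequality on each interval.

**Proof of Theorem 2.** In view of (5.17), it remains to prove $R\ge ch^{2p}$ for $h=c_3\,d(N^2\log n)$, where $c_3<1$ is a small constant. Put $K=\lceil\log n\rceil$.

We use Ehrenpreis's cutoff functions. Fix a smooth probability density $\eta$ supported in the interior of $D_{1/4}$. Let $\eta_K$ be the convolution of $\eta$ with $K$ copies of $K^2\eta(K\,\cdot)$. This is a density supported in $D_{1/2}$, so $\|\eta_K\|\ge1$. Its supremum and its Sobolev norms are at most those of $\eta$. Placing one derivative on each of the $K$ factors shows that its directional derivatives of order $K$ are bounded by $C(C_0K)^K$, for a constant $C_0\ge1$.

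Consider the functions

$$w=\sum_ja_j\eta_K(x/h-j),$$

where the sum is over those $j\in\mathbb Z^2$ with $|hj|\le4r$. For $h\le r$, they are supported in $D_{5r}$ and form a real space of dimension at least $ch^{-2}$. The summands have disjoint supports. Hence $\max|a_j|\le\|w\|/h$, and, by interpolation between integer orders, $\|w\|_{H^p}\le Ch^{-p}\|w\|$.

Take $\Delta=\max\{\sigma,\,h/(e^2C_0)\}$, and cover $[-1,1]$ by $\lceil1/\Delta\rceil$ intervals. The number of linear conditions in (5.18) is at most

$$N^2K\lceil1/\Delta\rceil\le\frac{CN^2\log n}{\max(\sigma,h)}\le Cc_3h^{-2}.$$

For small $c_3$ they therefore have a solution $w\ne0$.

If $\Delta=\sigma$, use (5.19). Otherwise use (5.20), together with $K!\ge(K/e)^K$ and

$$\sum_z\|u_z^{(K)}\|_\infty\le C(C_0K/h)^K\max|a_j| .$$

In both cases,

$$\sum_z\|u_z*\varphi_\sigma\|_1\le Ce^{-K}\|w\|/h\le C\|w\|/(nh).$$

Lemma 5.5 completes the proof. ∎

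**Proof of Theorem 3.** The lower bound is (5.17). For the upper bound, let $h$ be the power of $2$ in $[h_n,2h_n)$. If $h>h_0$ or $N\ge L$, argue as in Theorem 1.

Otherwise put $k=\lfloor N/2\rfloor-1$. Before each emission, let $A_1$ and $A_2$ be independent, uniformly placed cyclic blocks of $k$ consecutive indices. The resulting ring has at most $2(k+1)\le N$ detectors.

Whatever its line, an emission has its two endpoints in the respective blocks with probability $q^2$, where now $q=k/L\asymp Nh$. So the histogram of the retained events has mean $q^2\Pi Pg$. Its inner product with a unit vector has variance at most $Bq^2/n$.

Use (2.1) with $Q=q^2\Pi P$. Then (5.2) and (5.3) give (5.9) again, and hence $R\le Ch_n^{2p}$. ∎

### 5.3. Comparison of scanners

**Proof of Theorem 4.** Discarding $T$ cannot reduce the risk, so (5.17) with $\sigma=1$ gives the first term.

For the second, use the space of functions in the proof of Theorem 2 with $h=c_3/N$. For small $c_3$ it contains a $w\ne0$ satisfying the at most $N^2$ conditions $\int u_z=0$. Such a perturbation has integral zero and does not change the law of the label. The proof of Lemma 5.5 gives $R\ge cN^{-2p}$. ∎

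**Proof of Theorem 5.** For the upper bound, take $L=N$ and $q=1$. Let $h$ be the least power of $2$ that is at least $h_n^0+2\pi/(c_0N)$. The case $h>h_0$ is trivial. Otherwise Lemma 5.1 applies, and (5.9) gives the result.

The term $h_n$ in the lower bound is (5.17). We prove the other two terms in turn.

*The term $(nN^3)^{-1/(2p+5)}$.* For fixed $s$, the set of $\theta$ assigned to a given detector pair is an intersection of two arcs. So the $m$th Fourier coefficient of $U_z(s,\cdot)$ is at most $C/m$ in modulus. It vanishes outside a set of $s$ of measure $2\pi/N$. Hence

$$\|U_z^\lambda\|^2\le C/(N\lambda).$$

In the proof of Lemma 5.4, only labels containing a line with $|s|\le2r$ contribute, so the sum defining $\Gamma$ may be restricted to them. In the coordinates $(\vartheta_1,\vartheta_2)$, such a label contains a square of side $\min(2\pi/N,r)$ on which $|s|\le3r$. Thus $m_z\ge cN^{-2}$.

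It follows that the restricted $\Gamma$ is at most $CN^3/\lambda$. Condition (5.15) then holds with $\lambda=\lceil(nN^3)^{1/(2p+5)}\rceil$.

*The term $\min(\sigma,1/N)/K$.* We may assume $\sigma>0$. With $K$ as in the theorem, put $\Delta=\min(\sigma,r/N)$ and $h=\Delta/(3K+2)$. Fix a smooth function $\eta_0\ne0$ supported in $(-\frac12,\frac12)$, and consider the radial functions

$$w(x)=\sum_{j=1}^{3K+1}a_j\eta_0(|x|/h-j).$$

The summands are supported on disjoint annuli in $D_\Delta$. The derivatives of order $l$ of each bump are $O(h^{-l})$, and its squared norm is comparable to the area of its annulus. Hence $h^p\|w\|_{H^p}+h\|w\|_\infty\le C\|w\|$.

By rotational symmetry, the function $u_z$ for $z=(j,k)$ depends only on $k-j$ modulo $N$. A line that meets $D_\Delta$ has $\vartheta_2-\vartheta_1$ within $\pi/N$ of $\pi$. So $u_z$ vanishes for all but at most three residues.

On the single interval $[-\Delta,\Delta]$, (5.18) therefore imposes at most $3K$ conditions, and it has a solution $w\ne0$. Since $\Delta/\sigma\le(e+1)/(e+N\sigma)$, (5.19) gives

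$$\sum_z\|u_z*\varphi_\sigma\|_1\le\frac{(e+1)^K}{\sqrt{K!}}\,(e+N\sigma)^{-K}\|w\|_1\le\frac{C\|w\|}n .$$

Lemma 5.5 now yields $R\ge ch^{2p}$. ∎

**Proof of the Corollary.** The value of $\gamma$ follows from Theorems 1 and 2. Equivalently, $\gamma$ is the largest number satisfying

$$(2p+2)\gamma+(\gamma-\beta)_++2(\gamma-\nu)_+\le1,\qquad2\gamma-\min(\beta,\gamma)\le2\nu .$$

Suppose $\nu<\gamma<2\nu$. If $\beta<\gamma$, then $\max(\beta,\nu)<\gamma$, and the last term of the lower bound in Theorem 5 proves the claim.

If $\beta\ge\gamma$, the second inequality is strict, so the first is an equality. It reads $(2p+4)\gamma=1+2\nu$. Adding $\gamma>\nu$ gives $\gamma>(1+3\nu)/(2p+5)$, and the middle term in Theorem 5 proves the claim. ∎

## References

Acharya, J., Canonne, C. L., Singh, A. V. and Tyagi, H. (2021). Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078.

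Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**. arXiv:1902.02890.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819–834.

Hörmander, L. (1973). Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* **11**, 1–11.

Johnstone, I. M. and Silverman, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18**, 251–280.

Johnstone, I. M. and Silverman, B. W. (1991). Discretization effects in statistical inverse problems. *J. Complexity* **7**, 1–34.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press.

Snyder, D. L., Thomas, L. J. and Ter-Pogossian, M. M. (1981). A mathematical model for positron-emission tomography systems having time-of-flight measurements. *IEEE Trans. Nuclear Sci.* **NS-28**, 3575–3583.

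Tai, Y.-C., Wu, H., Pal, D. and O'Sullivan, J. A. (2008). Virtual-pinhole PET. *J. Nucl. Med.* **49**, 471–479.

Toussaint, M., Lecomte, R. and Dussault, J.-P. (2021). Improvement of spatial resolution with iterative PET reconstruction using ultrafast TOF. *IEEE Trans. Radiat. Plasma Med. Sci.* **5**, 729–737.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Vandenberghe, S., Daube-Witherspoon, M. E., Lewitt, R. M. and Karp, J. S. (2006). Fast reconstruction of 3D time-of-flight PET data by axial rebinning and transverse mashing. *Phys. Med. Biol.* **51**, 1603–1621.

Zhang, H. P. (1992). On deconvolution using time of flight information in positron emission tomography. *Statist. Sinica* **2**, 553–575.
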